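# Exact Geometric Limits of Safety Buffers for Adaptive Control of Integrator Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider how large the tracking error of a model reference adaptive controller may be if one reference input is to keep both the plant and the reference model safe, as in the error-based safety buffer of Fisher, Autenrieb, and Annaswamy. The plants are integrator chains of any length with matched parametric uncertainty, known input gain, position constraints, and no input limits. The model starts at the state of the plant. Two problems are addressed. First, we find the exact error threshold for continuous filters that must work on any given compact set of safe initial positions. For smooth convex sets it agrees with the geometric condition of that work. For smooth planar sets with obstacles it is the length of the shortest essential chord, which can be larger by any factor. In dimension 11 and above, no algorithm approximates it within a constant factor. Second, in dimension $d\ge2$, the least volume of a safe set that tolerates errors $E$ with clearance $\delta\le E$ from one initial position has order $E^{\lceil d/2\rceil}\delta^{\lfloor d/2\rfloor}$ for continuous filters and $(E\delta)^{d/2}$ for switching filters.

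## I. Introduction

Model reference adaptive control makes an uncertain plant converge to a known model [1], and control barrier functions (CBFs) keep a known system in a safe set [2]. The two can be combined by filtering the reference input so that the model stays safe, with enough room left for the plant.

The difficulty is that the plant and the model receive the same reference input. The filter can move them together, but their difference is set by the adaptive transient. Whether both can be kept safe therefore depends on the shape of the safe set.

Adaptive CBFs [3], [4] act on the plant directly, while tube methods [5] tighten the constraints by the worst-case error. Buffers on the reference model were developed in [6], [7], [8]. The closest work is the Error-Based Safety Buffer (EBSB) of [7], which keeps both systems safe without excitation. Its Assumption 3 requires any two points near the boundary with opposed barrier gradients to be farther apart than an error bound $E_1$. The authors call this unavoidable for EBSB, and advise removing or widening narrow regions when it fails. The later work [8] gives a different sufficient condition for plant safety, based on Lipschitz bounds. Topological necessary conditions are known for safe feedback and for CBFs [9], [10], and hybrid feedback is known to overcome some obstructions [11]. These results do not quantify the tolerable error. To our knowledge, no necessary condition has been proved for the architecture of [7].

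In this paper, we keep the adaptive loop of [7] and ask what the best possible reference filter can do. For integrator chains with known input gain, position constraints, no input limits, and zero initial tracking error, the contributions are as follows.

- The threshold for continuous filters is a number $E_c(S)$ that depends only on the safe set $S$, for every relative degree. Below it, a locally Lipschitz filter gives safety and asymptotic tracking. Above it, an unknown constant force defeats every continuous filter from some initial position.
- We compute $E_c$ for convex sets, convex rooms with convex obstacles, and all smooth planar regions with obstacles. We also show that it cannot be approximated algorithmically in dimension $d\ge11$.
- We find the least volume of a safe set, up to constants depending on the dimension $d\ge2$. Switching improves its order exactly when $d$ is odd.

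The volume problem is related to dipolar Kakeya sets, whose difference sets contain a sphere [12]. Here the difference set must contain a ball, and the pair of points must be chosen in real time.

Section II states the two problems, and Sections III and IV solve them. Section V discusses examples. All proofs are in the Appendix.

## II. Preliminaries and Statement of the Problem

### A. Definitions and Notation

The safe set $S\subset\mathbb R^d$ is nonempty, bounded, and open. The closed ball of radius $E$ about the origin is $\mathcal B_E$, and $\omega_d$ is the volume of $\mathcal B_1$.

For smooth $\partial S$, let $E_{\rm opp}(S)$ be the least distance between two boundary points with opposite normals. For relative degree one and a barrier describing all of $\overline S$, Assumption 3 of [7] requires $E_1<E_{\rm opp}(S)$.

**Definition 1 (Essential Chord).** A path in $\overline S$ with both ends on $\partial S$ is *essential* if it is not homotopic in $\overline S$, with ends fixed, to a path in $\partial S$. An *essential chord* is an essential line segment that meets $\partial S$ only at its ends.

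For example, any chord joining two different boundary components is essential.

### B. The Adaptive Loop

Let $y\in\mathbb R^d$, $r\ge1$, and $x=(y,\dot y,\dots,y^{(r-1)})$. Let $(A,B)$ describe this integrator chain, and define $x_m$ from $y_m$ in the same way. The plant, model, and adaptive controller of [7, Sec. III] are then
$$y^{(r)}=u-F(x)\theta_*,\qquad y_m^{(r)}=Kx_m+r_s,\tag{1}$$
$$u=Kx+r_s+F(x)\hat\theta,\qquad \dot{\hat\theta}=-\gamma F(x)^\top B^\top Pe_x.\tag{2}$$
Here $e_x=x-x_m$, $F$ is locally Lipschitz, and $\theta_*$ lies in a known compact set $\Theta$. Also, $\gamma>0$, $A_m=A+BK$ is Hurwitz, and $A_m^\top P+PA_m=-Q$ with $Q$ positive definite. Only the reference input $r_s$ remains to be designed.

Throughout, $x_m(0)=x(0)$. Write $e=y-y_m$, $\tilde\theta=\hat\theta-\theta_*$, and $R=\max_{\theta\in\Theta}\|\hat\theta(0)-\theta\|>0$. The function $e_x^\top Pe_x+\|\tilde\theta\|^2/\gamma$ has derivative $-e_x^\top Qe_x$. Hence, for every $r_s$,
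$$\|\tilde\theta\|\le R,\qquad \|e_x\|\le E_1:=R/\sqrt{\gamma\lambda_{\min}(P)}.\tag{3}$$
If $r_s$ is bounded, then $e_x\to0$ [7, Thm. 1]. We call $E$ an *error bound* if $\|e(t)\|\le E$ along all solutions, for all $\theta_*$ and $r_s$. Thus $E_1$ is always an error bound.

Our lower bounds use the following special case.

**Definition 2 (Constant-Force Loop).** A *constant-force loop* has $F=I_d$, $\Theta=\mathcal B_R$, $\hat\theta(0)=0$, $K=K_0\otimes I_d$, and $Q=Q_0\otimes I_d$.

Its error equations are linear, identical on each axis, and independent of $r_s$. Hence $e(t)=-\psi(t)\theta_*$ for a scalar function $\psi\not\equiv0$ that tends to zero. Its least error bound is the *peak error* $R\max_t|\psi(t)|$.

### C. Statement of the Problem

**Definition 3 (Filter).** Let $Z\subset S$ be compact. A *filter on $Z$* assigns an input $r_s$ to each initial state $(z,0,\dots,0)$ with $z\in Z$ and each $\theta_*\in\Theta$, such that the solution exists for all $t\ge0$. The filter is

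- *continuous* if $y_m(t;z,\theta_*)$ is continuous in $(t,z,\theta_*)$;
- *jointly safe* if $y(t),y_m(t)\in S$ for all $t,z,\theta_*$;
- of *clearance $\delta$* if the open $\delta$-balls about these points lie in $S$.

Every locally Lipschitz feedback with globally defined solutions gives a continuous filter, whatever its memory and gain. The definition even allows knowledge of $\theta_*$, which strengthens the lower bounds. The filters we construct are causal and do not use $\theta_*$.

**Problem 1 (Largest Error).** Given $S$, find the threshold on the error bound up to which a continuous, jointly safe filter exists on every compact $Z\subset S$.

**Problem 2 (Smallest Safe Set).** Given an error bound $E$ and a clearance $\delta$, find the least volume of a set that admits a filter of clearance $\delta$ from one initial position.

## III. The Largest Tolerable Error

In this section, we address Problem 1.

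### A. Placement Maps

A filter must decide where to put the model, given a nominal position and the current error.

**Definition 4 (Placement Map).** A *placement map of radius $E$ on $Z$* is a continuous map $\Phi:Z\times\mathcal B_E\to\mathbb R^d$ with
$$\Phi(z,0)=z,\qquad \Phi(z,e)\in S,\qquad \Phi(z,e)+e\in S.$$
The *critical error* $E_c(S)$ is the supremum of the $E\ge0$ for which such a map exists on every compact $Z\subset S$.

The first condition needs to hold only up to homotopy.

**Lemma 1.** *Let $E>0$, and let $\Psi:Z\times\mathcal B_E\to S$ be continuous with $\Psi(z,e)+e\in S$. If $\Psi(\cdot,0)$ is homotopic in $S$ to the inclusion of $Z$, then a placement map of radius $E$ on $Z$ exists.*

### B. Reference Input Design

Let $E$ be an error bound. We make $y_m$ follow a target $q(t)=\Xi(t,e(t))$, where $\Xi$ is $C^r$ and its derivatives of orders $0,\dots,r$ are bounded on $[0,\infty)\times\mathcal B_E$.

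The signals $q,\dots,q^{(r-1)}$ are known functions of $(t,e_x)$. Since $e^{(r)}=Ke_x+F\tilde\theta$,
$$q^{(r)}=q_0(t,e_x)+G\tilde\theta,\qquad G=\partial_e\Xi(t,e)F(x),$$
with $q_0$ known. Set $\xi=y_m-q$ and $s=(\frac{d}{dt}+1)^{r-1}\xi$. The signal $s_0=\dot s-\xi^{(r)}$ involves only derivatives of $\xi$ of order below $r$, so it is also known. Using nonlinear damping [13], choose
$$r_s=-Kx_m+q_0-s_0-k_s(1+\|G\|^2)s,\qquad k_s>0.\tag{4}$$

**Lemma 2.** *If $\xi,\dots,\xi^{(r-1)}$ vanish at $t=0$, then under (4) all signals are bounded, $e_x\to0$, and $\|\xi(t)\|\le R/(2k_s)$ for all $t\ge0$.*

### C. The Threshold and Its Value

Our main result for Problem 1 has two parts. The first identifies the threshold.

**Theorem 1.** *For the loop (1)–(2) with any $d,r\ge1$, the following hold.*

*(a) Suppose the loop has an error bound $E<E_c(S)$, and let $Z\subset S$ be compact. There is a locally Lipschitz feedback $r_s(x,x_m,x_z,z^{(r)})$ with the following property. Let $z:[0,\infty)\to Z$ be any $C^r$ path with bounded derivatives up to order $r$, let $x_z=(z,\dots,z^{(r-1)})$, and let $x(0)=x_z(0)$. Then $y(t),y_m(t)\in S$ for all $t$, all signals are bounded, and $x-x_z\to0$. In particular, constant paths give a continuous, jointly safe filter on $Z$.*

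*(b) For a constant-force loop with peak error greater than $E_c(S)$, there is a compact $Z\subset S$ on which no continuous filter is jointly safe.*

*(c) For $r=1$, every value $E_1>E_c(S)$ of the bound in (3) occurs for a loop to which (b) applies.*

Thus $E_1<E_c(S)$ is always sufficient, and for $r=1$ it cannot be weakened to any larger bound on $E_1$. The second part evaluates the threshold.

**Theorem 2.** *The critical error takes the following values.*

*(a) If $S$ is convex, then $E_c(S)$ is the minimal width of $S$. If $\partial S$ is also smooth, this equals $E_{\rm opp}(S)$.*

*(b) Let $d\ge2$ and $S=\Omega\setminus(O_1\cup\dots\cup O_N)$ with $N\ge1$. Here $\Omega$ is bounded, open, and convex, and the $O_i\subset\Omega$ are disjoint, nonempty, compact, and convex. With $O_0=\mathbb R^d\setminus\Omega$,*
$$E_c(S)=\min_{0\le i<j\le N}\operatorname{dist}(O_i,O_j).$$

*(c) Let $S\subset\mathbb R^2$ be connected and bounded by finitely many, and at least two, disjoint smooth Jordan curves. Then $E_c(S)$ is the length $\ell$ of the shortest essential chord, and $\ell\ge E_{\rm opp}(S)$.*

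**Remark 1.** The safe sets in [7] are closed. Allowing contact with $\partial S$ does not raise the thresholds in (a) and (c). Trajectories in $\overline S$ lie in the $\varepsilon$-neighborhood of $S$, and for small $\varepsilon$ this increases the width or the shortest essential chord by at most $2\varepsilon$.

Assumption 3 of [7] can be checked by a nonlinear program [7, Rem. 7]. In high dimension, no computable test comes within a constant factor of the true threshold for all sets.

**Theorem 3.** *Fix $d\ge11$ and a rational $\varepsilon\in(0,1/4)$. Consider bounded open sets $S\subset\mathbb R^d$ given as finite unions of relatively open rational simplices. No algorithm distinguishes those with $E_c(S)\ge1$ from those with $E_c(S)\le4\varepsilon$.*

### D. Intuition Behind the Threshold

Two boundary points with opposed normals can trap the plant and the model, since moving one inward moves the other outward. EBSB assumes that no such trap is within reach of the error. A filter that starts with zero error can instead steer away from some traps. It can keep both points on the same side of a small obstacle, or retreat from a dead end as the error grows.

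A passage between obstacles is different. A closed curve of initial positions around one obstacle remains a closed curve around it under any continuous filter. Some trajectory is therefore always in the passage.

## IV. The Smallest Safe Set

In this section, we address Problem 2. Keeping a ball of radius $E$ about the model inside $S$ needs volume at least $\omega_dE^d$. Much less suffices when $\delta\ll E$.

### A. Volume Bounds

**Theorem 4.** *Let $d\ge2$, $r\ge1$, and $0<\delta\le E$, and consider filters on a single initial position. There are constants $c_d,C_d>0$, depending only on $d$, such that the following hold.*

*(a) If a constant-force loop with peak error $E$ has a filter of clearance $\delta$, then $\operatorname{vol}S\ge c_d(E\delta)^{d/2}$.*

*(b) If that filter is continuous, then $\operatorname{vol}S\ge c_dE^{\lceil d/2\rceil}\delta^{\lfloor d/2\rfloor}$.*

*(c) There are a set of volume at most $C_dE^{\lceil d/2\rceil}\delta^{\lfloor d/2\rfloor}$ and an initial position for which every loop (1)–(2) with error bound $E$ has a continuous feedback filter of clearance $\delta$, with bounded signals.*

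*(d) The same holds with volume at most $C_d(E\delta)^{d/2}$ if the filter may switch causally, with a positive dwell time, in place of being continuous.*

In odd dimensions, switching therefore saves a factor of order $\sqrt{E/\delta}$.

### B. Intuition Behind the Constructions

The continuous filter lets the plant absorb half of the error coordinates and the model absorb the rest. The safe set is a thin cross.

In $\mathbb R^3$ the coordinates cannot be split evenly. The switching filter keeps the plant on the wall of a square pipe and the model on a wire mesh pierced by that pipe. When the plant reaches a corner, both points slide together until the model reaches a crossing wire. Choosing the pipe width and mesh spacing of order $\sqrt{E\delta}$ balances the two volumes.

## V. Examples and Discussion

**A pillar in a room.** The simulations in [7] concern a point mass avoiding a circular pillar. Let $S$ be a disc of radius 10 with a concentric pillar of radius $\rho$ removed. Then
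$$E_{\rm opp}(S)=\min\{2\rho,\,10-\rho\},\qquad E_c(S)=10-\rho.$$
As the pillar shrinks, the opposed-gradient condition tolerates less error, while the true threshold grows. Their ratio is unbounded.

**An optimal buffer.** For convex obstacles, the proof of Theorem 2(b) gives an explicit rule. Place the *midpoint* of the plant and the model at the nominal position, and push it to a distance slightly more than $\|e\|/2$ from any obstacle that is closer. This buffer vanishes with the error and works up to the threshold.

**Narrow regions.** Remark 8 of [7] advises removing or widening narrow regions. In the setting of Theorem 2(c), this is necessary for passages crossed by an essential chord. Dead ends that contain no obstacle can be kept, however narrow.

**Scope.** The lower bounds concern joint safety. They do not restrict filters that protect only the plant, such as the second design in [7]. The inputs in our constructions are bounded, but the bounds and the gain $k_s$ can grow as the available clearance shrinks.

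## VI. Conclusions and Future Work

For integrator chains with known input gain, position constraints, and no input limits, we found the exact error that a continuous filter can tolerate while keeping both the plant and the reference model safe. The opposed-gradient distance of [7] is the right threshold for smooth convex sets. In smooth planar regions with obstacles, only the opposed pairs joined by essential chords matter. We also found the optimal order of the safe volume, with and without switching.

Unknown input gains, velocity constraints, and prescribed input limits remain to be treated. We also do not have a formula for $E_c$ on general simply connected planar sets.

## Appendix I

### A. Proof of Lemma 1

Let $H:Z\times[0,1]\to S$ be a homotopy from the inclusion to $\Psi(\cdot,0)$. Choose $\eta\in(0,E)$ smaller than the distance from $\mathbb R^d\setminus S$ to the compact images of $H$ and $\Psi+e$. Define
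$$\Phi(z,e)=\begin{cases}H(z,\|e\|/\eta),&\|e\|\le\eta,\\ \Psi(z,e-\eta e/\|e\|),&\|e\|\ge\eta.\end{cases}$$
This map is continuous, takes values in $S$, and satisfies $\Phi(z,0)=z$. The point $\Phi(z,e)+e$ is within $\eta$ of one of the two images, so it lies in $S$. ∎

### B. Proof of Lemma 2

Equations (1) and (4) give $\dot s=-k_s(1+\|G\|^2)s-G\tilde\theta$. By (3) and Young's inequality,
$$\tfrac12\tfrac{d}{dt}\|s\|^2\le-k_s\|s\|^2+\frac{R^2}{4k_s}.$$
Since $s(0)=0$, we have $\|s\|\le R/(2k_s)$.

The signal $\xi$ is obtained from $s$ through $r-1$ first-order lags with zero initial states. Each has impulse response $\exp(-t)$, whose integral is one. Hence $\|\xi\|\le R/(2k_s)$, and the first $r-1$ derivatives of $\xi$ are bounded.

By (3), $q,\dots,q^{(r-1)}$ and $q_0$ are bounded. So are $x_m$, $x$, $G$, and $r_s$, in that order. The solution is therefore global, and $e_x\to0$ because $r_s$ is bounded. ∎

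### C. Proof of Theorem 1

**Proof of Claim (a).** Take a placement map $\Phi$ of radius $E$ on $Z$. Let $3\varepsilon>0$ be the distance from the images of $\Phi$ and $\Phi+e$ to $\mathbb R^d\setminus S$.

Choose a polynomial map $\Phi_1$ within $\varepsilon$ of $\Phi$, and $\eta>0$ such that $\|\Phi(z,e)-z\|\le\varepsilon$ whenever $\|e\|\le\eta$. Let $\chi(e)\in[0,1]$ be smooth, equal to zero for $\|e\|\le\eta/2$ and to one for $\|e\|\ge\eta$. Then
$$\Phi_2(z,e)=(1-\chi(e))z+\chi(e)\Phi_1(z,e)$$
is smooth and within $\varepsilon$ of $\Phi$.

Apply Lemma 2 with $\Xi(t,e)=\Phi_2(z(t),e)$ and $k_s=R/(2\varepsilon)$. The feedback (4) is locally Lipschitz. The initial conditions of the lemma hold because $q=z$ near $t=0$. Thus $y_m$ is within $2\varepsilon$ of $\Phi(z,e)$, and $y$ is within $2\varepsilon$ of $\Phi(z,e)+e$. Both lie in $S$.

Since $e_x\to0$, eventually $q=z$ and $G=0$. From then on $\dot s=-k_ss$, so $x_m-x_z\to0$. Hence $x-x_z\to0$.

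**Proof of Claim (b).** Let the peak error be $E=R|\psi(T)|$. Given a continuous, jointly safe filter on $Z$, define
$$\Psi(z,e)=y_m\big(T;z,-e/\psi(T)\big),\qquad e\in\mathcal B_E.\tag{5}$$
Then $\Psi$ is continuous, and $\Psi$ and $\Psi+e=y(T)$ lie in $S$. The trajectories $y_m(t;z,0)$, $0\le t\le T$, give a homotopy from the inclusion to $\Psi(\cdot,0)$. By Lemma 1, a placement map of radius $E$ on $Z$ exists. If this held for every compact $Z$, we would have $E\le E_c(S)$.

**Proof of Claim (c).** Take $K_0=-\alpha$, $Q_0=2\alpha$, and $\gamma=1$. Then $P=I_d$, $E_1=R$, and
$$\ddot\psi+\alpha\dot\psi+\psi=0,\qquad\psi(0)=0,\quad\dot\psi(0)=1.$$
As $\alpha\downarrow0$, $\psi(\pi/2)\to1$. If $R>E_c(S)$, the peak error therefore exceeds $E_c(S)$ for small $\alpha$. ∎

### D. Proof of Theorem 2

**Proof of Claim (a).** Let $w$ be the minimal width. A placement map of radius $E$ gives $\mathcal B_E\subset S-S$, so $E\le w$.

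Conversely, $S-S$ is open and convex, and its support function is the width function of $S$. It thus contains $\mathcal B_E$ for each $E<w$. Cover $\mathcal B_E$ by finitely many open sets $U_i$ with points $p_i\in S$ such that $p_i+U_i\subset S$. For a subordinate partition of unity $\chi_i$, set $\Psi(z,e)=\sum_i\chi_i(e)p_i$. Convexity gives $\Psi,\Psi+e\in S$. Lemma 1 applies because $S$ is contractible.

Points with opposite normals lie on two parallel supporting hyperplanes, so they are at least $w$ apart. If $\nu$ is a unit direction of minimal width, then $w\nu\in\overline S-\overline S$. Two points with this difference lie on the supporting hyperplanes normal to $\nu$. Hence $E_{\rm opp}=w$.

**Proof of Claim (b).** Let $g$ be the stated minimum, attained at $p_0\in O_i$ and $p_1\in O_j$. Label them so that $i\ge1$, and put $v=p_1-p_0$. The topological sphere $Z=\{\operatorname{dist}(\cdot,O_i)=g/2\}$ lies in $S$. It has degree one about $p_0$ and degree zero about $p_1$.

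Suppose a placement map of radius $g$ on $Z$ exists. For $\tau\in[0,1]$, the map $\Phi(\cdot,\tau v)$ avoids both $p_0$ and $p_1-\tau v$. Its degrees about these points therefore remain one and zero. The points coincide at $\tau=1$, a contradiction. Thus $E_c\le g$.

Now let $E<g$. Choose $\lambda>1$ with $\lambda E<g$, and put $b=\lambda\|e\|/2$. For $z\in Z$, at most one index $i$ satisfies $\operatorname{dist}(z,O_i)<b$. Define $c(z,e)$ as follows.

- If there is no such index, $c=z$.
- If $i\ge1$, move $z$ directly away from its nearest point in $O_i$ until the distance is $b$.
- If $i=0$, project $z$ onto the convex set $\Omega_b=\{\operatorname{dist}(\cdot,O_0)\ge b\}$.

The sets $\Omega_b$ vary continuously for $0<b<g$, since $\operatorname{dist}(\cdot,O_0)$ is concave on $\Omega$ and is at least $g$ on $O_1$. Each displacement vanishes where its case ends, and $c=z$ for small $b$. Hence $c$ is continuous.

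A moved point is at distance exactly $b$ from $O_i$, and so at distance at least $g-b>b$ from every other $O_j$. Since $b>\|e\|/2$ for $e\ne0$, the map $\Phi=c-e/2$ is a placement map.

**Proof of Claim (c).** We proceed in three steps.

*Step 1: A shortest essential path is a chord.* Paths joining different boundary curves are essential. Two uniformly close paths with ends on $\partial S$ are either both essential or both inessential. By the Arzelà–Ascoli theorem, there is a shortest essential path, of length $\ell>0$.

It cannot touch $\partial S$ between its ends, because one of the two pieces would be essential and shorter. It is therefore locally straight, and so is a chord. Sliding an end along $\partial S$ preserves essentiality, so the chord is normal to $\partial S$ at both ends. Hence $\ell\ge E_{\rm opp}$.

*Step 2: $E_c\le\ell$.* Let $[p_0,p_1]$ be this chord, let $v=p_1-p_0$, and let $\Gamma$ be the boundary curve through $p_0$. Take a thin closed collar of $\Gamma$ in $\overline S$, and let $Z\subset S$ be its other boundary circle.

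Pass to the covering surface $\widehat S$ of $\overline S$ associated with the subgroup of $\pi_1(\overline S,p_0)$ generated by $\Gamma$. The collar lifts homeomorphically to a collar with boundary circles $\widehat\Gamma\ni\hat p_0$ and $\widehat Z$. Lift the chord starting at $\hat p_0$.

The other end of the lift is not on $\widehat\Gamma$. Otherwise, since $\widehat\Gamma$ generates $\pi_1(\widehat S)$, the chord would be inessential. That end lies on $\partial\widehat S$, so it is outside the lifted collar. The lifted chord thus has intersection number one, modulo 2, with $\widehat Z$.

Suppose a placement map of radius $\ell$ on $Z$ exists. The loops $\beta_\tau=\Phi(\cdot,\tau v)|_Z$, $\tau\in[0,1]$, lift to a homotopy of closed loops $\hat\beta_\tau$ starting at $\widehat Z$. Since $p_0,p_1\notin S$, the loop $\beta_\tau$ avoids both ends of the segment $[p_0,p_1-\tau v]$.

The mod 2 intersection number of $\hat\beta_\tau$ with the lift of this segment is therefore independent of $\tau$. At $\tau=1$ the segment is a single point off the loop, so the number is zero. This is a contradiction.

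*Step 3: $E_c\ge\ell$.* Fix $0<E<\ell$, and let $\varphi=\operatorname{dist}(\cdot,\mathbb R^2\setminus S)$. We construct a map $\pi:S\to\{\varphi>E/2\}$ homotopic in $S$ to the identity. Lemma 1 then applies to $\Psi(z,e)=\pi(z)-e/2$.

Choose $0<\varepsilon<(\ell-E)/4$, a smooth function $f$ with $|f-\varphi|<\varepsilon$, and a regular value $c\in(E/2+\varepsilon,\ell/2-\varepsilon)$ of $f$. The compact surface $\mathcal N=\overline S\cap\{f\le c\}$ has boundary $\partial S\cup\{f=c\}$, and
$$\overline S\cap\{\varphi\le E/2\}\subset\mathcal N\subset\{\varphi<\ell/2\},\qquad \{f=c\}\subset\{\varphi>E/2\}.$$

In the universal cover of $\overline S$, with the lifted length metric, distinct boundary components are at least $\ell$ apart. Their open $\ell/2$-neighborhoods are disjoint and cover the preimage of $\mathcal N$. Hence every path in $\mathcal N$ with ends on $\partial S$ is inessential.

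For a boundary curve $\Gamma$, let $\mathcal N_\Gamma$ be the component of $\mathcal N$ containing it. By the preceding paragraph, $\mathcal N_\Gamma$ contains no other boundary curve. Moreover, each loop in $\mathcal N_\Gamma$ is freely homotopic in $\overline S$ to a power of $\Gamma$.

Work in the sphere $\mathbb S^2=\mathbb R^2\cup\{\infty\}$, and call the components of $\mathbb S^2\setminus\overline S$ obstacles. The complement of $\mathcal N_\Gamma$ consists of open discs. One of them is the obstacle $O_\Gamma$ bounded by $\Gamma$.

All the other obstacles, of which there is at least one, lie in a single disc $D_\Gamma$. Indeed, suppose points $p,p'$ of two of them lay in different discs. A boundary circle of $\mathcal N_\Gamma$ would then be noncontractible in $\mathbb S^2\setminus\{p,p'\}$. But it is homotopic there to a power of $\Gamma$, which contracts through $O_\Gamma$.

It follows that
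$$\mathcal A_\Gamma=\mathbb S^2\setminus(O_\Gamma\cup D_\Gamma)$$
is a closed annulus in $\overline S$. It contains $\mathcal N_\Gamma$, and its boundary circles are $\Gamma$ and $\partial D_\Gamma\subset\{f=c\}$.

These annuli are disjoint. For $\Gamma'\neq\Gamma$, the connected set $\mathcal N_{\Gamma'}$ misses $\mathcal N_\Gamma$ and contains $\Gamma'\subset D_\Gamma$, so it lies in $D_\Gamma$. The closed disc $\mathbb S^2\setminus D_\Gamma$ then misses $\mathcal N_{\Gamma'}$ and contains $\Gamma\subset D_{\Gamma'}$, so it lies in $D_{\Gamma'}$.

Let $\pi$ collapse each $\mathcal A_\Gamma$ onto $\partial D_\Gamma$ and fix all other points. It is homotopic in $S$ to the identity. A point of $S$ with $\varphi\le E/2$ is joined to $\partial S$ by a segment in $\mathcal N$, so it lies in some $\mathcal A_\Gamma\setminus\partial D_\Gamma$. No such point is in the image of $\pi$, as required. ∎

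### E. Proof of Theorem 3

We use the following consequence of Novikov's theorem: no algorithm decides whether a finite simplicial complex of dimension at most five is contractible (see [14, §10] and [15, Appendix]).

Given such a complex $Y$, embed it in $\mathbb R^d$ by placing its vertices at $(i,i^2,\dots,i^d)$, $i=1,2,\dots$. This is an embedding because $d\ge11$. Translate and scale it so that it lies in $\{0\le y_d\le\varepsilon\}$ and meets $\{y_d=0\}$ only at the origin. Let
$$C=[-\tfrac12,\tfrac12]^{d-1}\times[-1,0],\qquad Y'=Y\cup C.$$
Then $Y'$ is homotopy equivalent to $Y$.

By hyperplane cuts and barycentric subdivisions, compute a rational triangulation of a large box, with mesh at most $\varepsilon$, in which $Y'$ is a full subcomplex. Let $S$ be the open star of $Y'$. It deformation retracts onto $Y'$ by a map $\pi$ that moves points within simplices, and so by at most $\varepsilon$.

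If $Y$ is contractible, so is $S$. Lemma 1 applies to $\Psi(z,e)=p-e/2$, where $p$ is the center of $C$, and gives $E_c(S)\ge1$.

Conversely, suppose $E_c(S)>4\varepsilon$. Take a placement map of radius $4\varepsilon$ on $Y'$, and let $v=(0,\dots,0,4\varepsilon)$. Since $S\subset\{y_d\le2\varepsilon\}$, the last coordinate of $\Phi(z,v)$ is at most $-2\varepsilon$. Hence $\pi\Phi(z,v)\in C$. The homotopy $\pi\Phi(z,\tau v)$ deforms $Y'$ into $C$, so $Y$ is contractible.

An algorithm distinguishing the two cases would therefore decide contractibility. ∎

## Appendix II

### Proof of Theorem 4

**Proof of Claim (a).** For the given initial position, let $\sigma(e)$ be the map (5), and let
$$X=\{\sigma(e),\ \sigma(e)+e:\ e\in\mathcal B_E\}.$$
Take a maximal $2\delta$-separated subset of $X$, with $M$ points. The clearance gives $\operatorname{vol}S\ge M\omega_d\delta^d$, and $M$ balls of radius $2\delta$ cover $X$. Since $\mathcal B_E\subset X-X$, we have $M^2(4\delta)^d\ge E^d$. Thus
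$$\operatorname{vol}S\ge\omega_d(E\delta/4)^{d/2}.$$

**Proof of Claim (b).** Now $\sigma$ is continuous and $X$ is compact. We use a simple form of the Federer–Fleming projection onto a grid skeleton [16].

Put $k=\lceil d/2\rceil$ and $L=2E/(3\sqrt d)$. For $\zeta$ uniform in $[0,L)^d$, call a coordinate $y_i$ *critical* if $y_i\in\zeta_i+L(\mathbb Z+\frac12)$. A ball of radius $2\delta$ contains a point with $k$ critical coordinates with probability at most $\binom dk(4\delta/L)^k$.

Suppose $M\binom dk(4\delta/L)^k<1$. Then, for some $\zeta$, no point of $X$ has $k$ critical coordinates. Translate and rescale so that $\zeta=0$ and $L=1$. By compactness, there is $\eta\in(0,\frac12)$ such that each point of $X$ has at most $k-1$ coordinates within $\eta$ of $\mathbb Z+\frac12$.

Let $\operatorname{rd}:\mathbb R\to\mathbb R$ round to the nearest integer outside these $\eta$-intervals and interpolate linearly on them. Apply it coordinatewise, and set
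$$f(e)=\operatorname{rd}(\sigma(e)+e)-\operatorname{rd}(\sigma(e)).$$
Then $f$ is continuous and $\|f(e)-e\|_\infty\le1$. At most $2k-2<d$ coordinates of $f(e)$ are nonintegers.

The cube $[-\frac12,\frac32]^d$ lies in the rescaled ball $\mathcal B_E$, and the map $e\mapsto e-f(e)+(\frac12,\dots,\frac12)$ sends it into itself. Brouwer's theorem gives a point with $f(e)=(\frac12,\dots,\frac12)$, a contradiction.

Hence $M\ge(L/4\delta)^k/\binom dk$. The claim follows from $\operatorname{vol}S\ge M\omega_d\delta^d$.

**Proof of Claim (c).** Write $e=(e',e'')\in\mathbb R^k\times\mathbb R^{d-k}$, and let
$$X_0=([-E,E]^k\times\{0\})\cup(\{0\}\times[-E,E]^{d-k}).$$
Its open $\delta$-neighborhood $S_0$ is star-shaped. For $\|e\|\le E+\delta/2$, both $\Psi=(0,-e'')$ and $\Psi+e=(e',0)$ lie in $S_0$. Lemma 1 gives $E_c(S_0)>E$.

By Theorem 1(a), a continuous feedback filter keeps both points in $S_0$. It has clearance $\delta$ in the $2\delta$-neighborhood of $X_0$, whose volume is at most $C_dE^k\delta^{d-k}$.

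**Proof of Claim (d).** For even $d$, this is Claim (c). Let $d=2j+1\ge3$ and $a=\sqrt{E\delta}\in[\delta,E]$.

*The set.* Let $W$ be the boundary of $[-2a,2a]^2$. Let $\mathcal G$ be the set of points of $[-3E,3E]^2$ with at least one coordinate in $a\mathbb Z$. In $\mathbb R^2\times\mathbb R^j\times\mathbb R^{j-1}$, define
$$X_p=W\times[-E,E]^j\times\{0\},\qquad X_m=\mathcal G\times\{0\}\times[-E,E]^{j-1}.$$
Let $S$ be the open $2\delta$-neighborhood of $X_p\cup X_m$. Up to a constant depending on $d$, its volume is at most
$$(a\delta)E^j\delta^{j-1}+(E^2\delta/a)\,\delta^jE^{j-1}=2(E\delta)^{d/2}.$$

*The modes.* Write $e=(e_1,e_2,e',e'')$ accordingly. A mode is a triple $\mu=(i,\kappa,n)$ with $i\in\{1,2\}$, $\kappa=\pm1$, and $n\in\mathbb Z$. Put $\bar\imath=3-i$. Define the model target $\sigma_\mu(e)$ by the first row below. The second row is the resulting plant target.

| | coordinate $i$ | coordinate $\bar\imath$ | block $\mathbb R^j$ | block $\mathbb R^{j-1}$ |
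|---|---|---|---|---|
| $\sigma_\mu(e)$ | $2a\kappa-e_i$ | $na$ | $0$ | $-e''$ |
| $\sigma_\mu(e)+e$ | $2a\kappa$ | $na+e_{\bar\imath}$ | $e'$ | $0$ |

Both maps are 1-Lipschitz. For $e\in\mathcal B_E$ with $|na+e_{\bar\imath}|\le2a$, they take values in $X_m$ and $X_p$, respectively. Start at $(2a,0,\dots,0)$ in mode $(1,1,0)$.

*The switches.* Switch at the first time $t_1$ at which $na+e_{\bar\imath}=2a\kappa'$ for some $\kappa'=\pm1$. The new mode is $\mu'=(\bar\imath,\kappa',n')$, where $n'$ is chosen so that $|n'a+e_i(t_1)|\le a/2$.

At $e=e(t_1)$, the two targets differ only in coordinate $i$. Along the segment between them, the model target stays on the grid line $y_{\bar\imath}=na$. The plant target stays on the side $y_{\bar\imath}=2a\kappa'$ of the square. Thus every convex combination of the two targets lies in $X_m$, and its translate by $e(t_1)$ lies in $X_p$.

Let $\bar v$ bound $\|\dot e\|$ while $y\in\overline S$. By (3), we may take $\bar v=E_1$ if $r\ge2$, and $\bar v=\|K\|E_1+R\max_{\overline S}\|F\|$ if $r=1$. Put $\tau=\delta/(2\bar v)$. Let $\chi:\mathbb R\to[0,1]$ be smooth, with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. From $t_1$ until the next switch, use
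$$\Xi(t,e)=\big(1-\chi(\tfrac{t-t_1}{\tau})\big)\sigma_\mu(e)+\chi(\tfrac{t-t_1}{\tau})\,\sigma_{\mu'}(e).$$

During the transition, $e$ moves by at most $\delta/2$. Hence $q$ and $q+e$ stay within $\delta/2$ of $X_m$ and $X_p$. The next switch requires $e_i$ to move by at least $3a/2$, which takes time at least $3\tau$. Transitions therefore do not overlap.

*The filter.* Only finitely many modes occur, so $\Xi$ has uniformly bounded derivatives up to order $r$. Use (4) with $k_s=R/\delta$. The initial conditions of Lemma 2 hold because $e_x(0)=0$ and the plant starts at rest.

Up to any first exit from $S$, the estimate in that lemma keeps $y$ and $y_m$ within $\delta$ of $X_p\cup X_m$. No exit can therefore occur. The filter has clearance $\delta$, and all signals are bounded. ∎
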